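\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\D}{\overline{\Delta}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Linearly convergent inference in topic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inferring the topic mixture of a single text is a basic task in topic modeling, and it is NP-hard when the Dirichlet parameter $\alpha$ is below one. Than and Doan proposed the OPE algorithm for this task, and stated that it converges at rate $O(1/t)$ to a local maximal or stationary point. We improve both the rate and the limit. Our variant, \emph{Transfer-OPE}, has the same order of cost per iteration and converges almost surely to a local maximum on every instance. For every document and every topic matrix, and all but finitely many $\alpha$, the maximum is strict and the error decays geometrically. We assume neither concavity nor strict complementarity, and we do not perturb the objective. We also find the exact rate of OPE itself. It is in general $\sqrt{\log\log t/t}$, and on some instances OPE almost surely fails to converge. Replacing its random choices by alternation yields the rate $O(1/t)$, again for all but finitely many $\alpha$.
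\end{abstract}

\section{Introduction}

Latent Dirichlet allocation (LDA) \cite{BNJ} describes each text as a mixture of shared topics, and has become a standard model for discrete data. Most uses of the model, including learning it from a stream, repeatedly call a subroutine that infers the mixture of one document.

Than and Doan \cite{TD} studied this subroutine as a maximum a posteriori (MAP) problem, which is nonconcave and NP-hard \cite{SR}. Their main theorem states that the iterates of \emph{Online Maximum a Posteriori Estimation} (OPE) converge to a local maximal or stationary point at rate $O(1/t)$. This rate is sublinear, and the statement does not exclude saddle points. Moreover, the proof deduces convergence from the fact that step $t$ has length $O(1/t)$, although such lengths are not summable.

Our first contribution is a stronger guarantee (Theorem~\ref{thm:main}) for an algorithm that we call \emph{Transfer-OPE}. On every instance it converges almost surely to a local maximum, and the error in the objective is $O(t^{-1-\kappa})$ for some $\kappa>0$. For every document and topic matrix, and all $\alpha$ outside a finite set, it converges \emph{linearly} to a \emph{strict} local maximum. The key fact is that no choice of data makes the problem degenerate for infinitely many $\alpha$. We prove this by passing to complex mixtures, where the concave range $\alpha>1$ controls the nonconcave range $\alpha<1$.

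Our second contribution is the exact behavior of OPE (Theorem~\ref{thm:ope} and Proposition~\ref{prop:div}). Outside the same finite set, its error is a fixed vector times the average of its coin tosses, plus a remainder of order nearly $1/t$. Hence the rate stated in \cite{TD} fails already for a document of three words. That rate does hold if the coin is replaced by alternation. At an exceptional $\alpha$, OPE can diverge almost surely.

As in \cite{TD}, all rates are asymptotic. The constants may depend on the instance and on the run.

\textsc{Organization:} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:transfer} presents Transfer-OPE, proves its convergence, and compares it with other methods. Section~\ref{sec:ope} analyzes OPE. Section~\ref{sec:conclusion} concludes.

\textsc{Notation:} There are $K\ge2$ topics. A document $d$ is a vector of integer term counts $d_j$, of which $n_d$ are nonzero. For $0<\epsilon<1/K$ let $\D=\{\theta\in\mathbb{R}^K:\sum_k\theta_k=1,\ \theta_k\ge\epsilon\}$. Its vertices are $v_k=\epsilon\mathbf{1}+(1-K\epsilon)\mathbf{1}_k$, where $\mathbf{1}_k$ is the $k$th unit vector. Put $\supp\theta=\{k:\theta_k>\epsilon\}$. A nonempty set $U$ of topics defines the face $\D_U=\{\theta\in\D:\supp\theta\subseteq U\}$, its direction space $\T_U=\{u:\sum_ku_k=0,\ u_k=0\text{ for }k\notin U\}$, and the orthogonal projection $P_U$ onto $\T_U$. We write $\T$ when $U$ contains all topics. Norms are Euclidean. Unnumbered positive constants $c,C$ may change from line to line.

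\section{Related work}\label{sec:related}

OPE is a stochastic Frank--Wolfe method with step size $1/t$. Its successors G-OPE \cite{GOPE} and BOPE \cite{BOPE} modify the random approximation of the objective. For smooth nonconvex problems in general, Lacoste-Julien \cite{LJ} proved that the best Frank--Wolfe gap among $t$ iterates is $O(t^{-1/2})$ with adaptive steps.

Descent methods on analytic functions converge to stationary points, at a rate governed by the \L{}ojasiewicz exponent \cite{AMA,AB}. The rate is linear when this exponent is $1/2$ or when an error bound holds \cite{LT}. We use the same argument, but we prove the needed exponent instead of assuming it. Results on avoiding saddle points \cite{Lee,DD} give local optimality under a strict saddle hypothesis, which for semialgebraic problems holds after a generic linear perturbation \cite{DD}. Here the objective is not perturbed and the data are arbitrary.

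The closest result to our analysis of OPE is due to Harks \cite{Harks}. He proves an $O(1/t)$ distance bound for deterministic Frank--Wolfe on polytopes without strict complementarity, for monotone operators whose Jacobian is coercive on the solution face. We share with that work the rescaling of the error by $t$, which links the problem to perceptron cycling \cite{BL,Gelfand}. His hypotheses would require our objective to be concave. Lemma~\ref{lem:track} allows an indefinite Hessian and a randomly moving target.

Sums of logarithms of linear forms are known in the theory of hyperplane arrangements as master functions. Varchenko proved that their critical points are real and nondegenerate for real forms with positive weights \cite{V95}, and isolated when certain sums of weights are nonzero \cite{V11}. Kayser, Kretschmer and Telen \cite{KKT} study the weights at which degeneracy occurs. Lemma~\ref{lem:regular} brings these ideas to the one-parameter family of weights arising in LDA. We include direct proofs of the two facts of Varchenko in the form needed.

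\section{Posterior inference with Transfer-OPE}\label{sec:transfer}

In LDA, topic $k$ is a distribution $(\beta_{kj})_j$ over terms. A document has a hidden mixture $\theta\sim Dirichlet(\alpha)$, and each of its words equals term $j$ with probability $\ell_j(\theta)=\sum_k\theta_k\beta_{kj}$. From now on $j$ ranges over the terms occurring in $d$. We assume that no such $\ell_j$ is identically zero, since otherwise the document has probability zero.

\subsection{MAP inference of topic mixtures}

Define
\[
f_\lambda(\theta)=\sum_jd_j\log\ell_j(\theta)-\lambda\psi(\theta),\qquad\psi(\theta)=\sum_k\log\theta_k .
\]
The problem treated by OPE is to maximize $f=f_a$ over $\D$, where $a=1-\alpha$. Let $M_\lambda(\theta)$ be the set of $k$ that maximize $\partial_kf_\lambda(\theta)$. A point is \emph{stationary} for $f_\lambda$ if $\supp\theta\subseteq M_\lambda(\theta)$. For $f$ this is equivalent to the vanishing of the Frank--Wolfe gap
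\[
G(\theta)=\max_{x\in\D}\langle\nabla f(\theta),x-\theta\rangle=\sum_k(\theta_k-\epsilon)\big(\max_i\partial_if(\theta)-\partial_kf(\theta)\big).
\]

At each step OPE finds the topic with the largest estimated derivative. Every other topic then gives it the fraction $1/t$ of its mass above $\epsilon$. In Algorithm~\ref{alg:transfer}, each topic instead gives an amount proportional to the difference of the two derivatives. This transfer rule comes from network routing \cite{Gallager,BG}. We add one random trial point per step, as in random search \cite{SW}. Only finitely many trials will be accepted.

\begin{algorithm}[ht]
\caption{Transfer-OPE}\label{alg:transfer}
\begin{algorithmic}
\STATE \textbf{Input:} document $d$, model $\{\beta,\alpha\}$, and $\epsilon$.
\STATE Choose any $\theta_1\in\D$ and set $\eta:=1$.
\FOR{$t=1,2,\dots$}
\STATE $g:=\nabla f(\theta_t)$; let $i$ be the first index maximizing $g_i$
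\STATE $\delta_{tk}:=\min\{\theta_{tk}-\epsilon,\ \eta(g_i-g_k)\}$ for each $k$
\STATE $x_t:=\theta_t-\delta_t+(\sum_k\delta_{tk})\mathbf{1}_i$
\STATE \textbf{if} $f(x_t)<f(\theta_t)+\|\delta_t\|^2/(2\eta)$ \textbf{then} $x_t:=\theta_t$ and $\eta:=\eta/2$
\STATE Draw $\xi_t$ uniformly from $\D$; set $r_t:=1/\log(t+2)$ and $x_t':=x_t+r_t(\xi_t-x_t)$
\STATE \textbf{if} $f(x_t')\ge f(x_t)+1/t$ \textbf{then} $\theta_{t+1}:=x_t'$ \textbf{else} $\theta_{t+1}:=x_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

Given $d,\beta,\epsilon$, we call $\alpha$ \emph{regular} if the following two properties hold.
\begin{itemize}
\item[(R1)] Whenever $\theta\in\D_U$ and $P_U\nabla f(\theta)=0$, the map $P_U\nabla^2f(\theta):\T_U\to\T_U$ is invertible.
\item[(R2)] For each stationary point $\theta^*$ of $f$ there is an analytic curve $\theta^*(\lambda)\in\D$, defined for $\lambda$ near $a$, such that $\theta^*(a)=\theta^*$ and both $\supp\theta^*(\lambda)$ and $M_\lambda(\theta^*(\lambda))$ are constant.
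\end{itemize}
We call $\alpha$ \emph{nonresonant} if none of $\alpha,2\alpha,\dots,(K-1)\alpha$ is an integer. This condition does not involve the data. It holds for every $\alpha\le1/K$, including the value $1/K$ used in \cite{TD}. The main theorem rests on two lemmas.

\begin{lemma}\label{lem:regular}
For any $d,\beta,\epsilon$:
\begin{enumerate}
\item All but finitely many $\alpha>0$ are regular. If $\epsilon$ and the entries of $\beta$ are rational, every transcendental $\alpha$ is regular.
\item If (R1) holds or $\alpha$ is nonresonant, then $f$ has finitely many stationary points.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $U$, and let $E$ be the complex affine hull of $\D_U$. Up to a constant, $f_\lambda=\sum_i\omega_i\log\ell_i$ on $\D_U$. Here the real linear forms $\ell_i$ are the $\ell_j$, with weights $d_j$, together with the coordinates $\theta_k$ for $k\in U$, with weights $-\lambda$. Consider the equations
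\begin{align}
\sum_i\omega_i\frac{\ell_i(v)}{\ell_i(\theta)}&=0\quad\text{for all }v\in\T_U\otimes\mathbb{C},\label{eq:crit}\\
\sum_i\omega_i\frac{\ell_i(u)\ell_i(v)}{\ell_i(\theta)^2}&=0\quad\text{for all }v\in\T_U\otimes\mathbb{C}.\label{eq:null}
\end{align}
Let $Z_U$ be the set of $\lambda\in\mathbb{C}$ for which they have a solution with $\theta\in E$, all $\ell_i(\theta)\ne0$, and $0\ne u\in\T_U\otimes\mathbb{C}$. The projection of a constructible set is constructible \cite[Ch.~1]{BPR}. Thus $Z_U$ is a constructible subset of $\mathbb{C}$, so it is finite or has finite complement.

Suppose that a real $\lambda<0$ lies in $Z_U$. Then all $\omega_i$ are positive. Take $v=\operatorname{Im}\theta\in\T_U$ in \eqref{eq:crit}. The imaginary part of that equation is
\[
-\sum_i\omega_i\,\ell_i(v)^2/|\ell_i(\theta)|^2=0 .
\]
The forms include all coordinates in $U$, so $v=0$ and $\theta$ is real. Now $v=\bar u$ in \eqref{eq:null} gives $\sum_i\omega_i|\ell_i(u)|^2/\ell_i(\theta)^2=0$. Hence $u=0$, a contradiction. So $Z_U$ misses the negative axis and must be finite.

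Therefore (R1) holds for $f_\lambda$ whenever the real number $\lambda$ is outside the finite set $Z=\bigcup_UZ_U$. Under (R1), the zeros of $P_U\nabla f_\lambda$ in the compact set $\D_U$ are isolated, and hence finite in number. Each stationary point with support $U$ is such a zero. This proves the second statement under (R1).

For nonempty $A\subseteq M$, consider the semialgebraic set
\[
\{(\lambda,\theta)\in\mathbb{R}\times\D:\supp\theta=A,\ M_\lambda(\theta)=M\}.
\]
Its fibers over $\lambda\notin Z$ are finite. By cylindrical decomposition \cite[Ch.~5]{BPR}, there is a finite $Z'\supseteq Z\cap\mathbb{R}$ such that, over each interval of $\mathbb{R}\setminus Z'$, each of these sets is a finite union of graphs of continuous functions. Such a function solves $P_A\nabla f_\lambda(\theta)=0$ in $\D_A$, so it is analytic by (R1) and the implicit function theorem. Hence $\alpha$ is regular if $a\notin Z'$. For rational data, the projection and the decomposition are defined over $\mathbb{Q}$, so $Z'$ can be taken to consist of algebraic numbers. This proves the first statement.

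Finally, suppose that infinitely many stationary points of $f$ have the same support $U$. Then the complex solutions of \eqref{eq:crit} with $\lambda=a$ contain an irreducible algebraic curve. On the compact Riemann surface of this curve, some $\theta_k$ with $k\in U$ is a nonconstant meromorphic function, and so has a zero. In a local coordinate $s$ at that zero, write the Laurent series $\theta(s)=\sum_nx_ns^n$. Note that $x_n\in\T_U\otimes\mathbb{C}$ for $n\ne0$.

Let $n\ge1$ be the largest order of vanishing among the functions $\ell_i(\theta(s))$, and let $I$ be the set of indices attaining it. For $i\in I$ the leading coefficient is $\ell_i(x_n)$. Put $v=x_n$ in \eqref{eq:crit}, multiply by $s^n$, and let $s\to0$. We get $\sum_{i\in I}\omega_i=0$. If $I$ contains $m$ coordinate forms, this says that $ma$ is a sum of counts $d_j$. We have $m\ge1$ because $I$ is nonempty and the counts are positive. We have $m\le K-1$ because $\sum_k\theta_k(s)=1$. Since $m\alpha=m-ma$ is an integer, $\alpha$ is resonant.
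\end{proof}

\begin{lemma}\label{lem:loj}
For each real $f^*$ there are $\rho\in[1/2,1)$ and $C$ such that
\[
|f(\theta)-f^*|^\rho\le C\|P_U\nabla f(\theta)\|
\]
for all $U$ and all $\theta\in\D_U$ with $|f(\theta)-f^*|$ small enough. Under (R1) one can take $\rho=1/2$.
\end{lemma}

\begin{proof}
\L{}ojasiewicz's inequality \cite{Loj} states that a function $\phi$ analytic near $x$ satisfies $|\phi-\phi(x)|^\rho\le C\|\nabla\phi\|$ near $x$, for some $\rho\in[1/2,1)$. Apply it to $f$ on the affine hull of $\D_U$, at each $x\in\D_U$ with $f(x)=f^*$. If $P_U\nabla f(x)\neq0$, then $\rho=1/2$ works trivially. If $P_U\nabla f(x)=0$ and (R1) holds, it works because $|f(\theta)-f^*|\le C\|\theta-x\|^2$ and $\|P_U\nabla f(\theta)\|\ge c\|\theta-x\|$ near $x$. Finitely many of these neighborhoods cover the level set in each face, and $|f-f^*|$ is bounded away from zero on the rest of the face. Take the largest $\rho$ and $C$.
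\end{proof}

\begin{theorem}[Convergence]\label{thm:main}
Fix any $d,\beta,\epsilon$, any $\alpha>0$, and any $\theta_1\in\D$. With probability one, Algorithm~\ref{alg:transfer} has the following properties.
\begin{enumerate}
\item The iterates converge to a local maximum $\theta^*$ of $f$ on $\D$. It is strict if (R1) holds or $\alpha$ is nonresonant.
\item For some $\kappa>0$, both $f(\theta^*)-f(\theta_t)$ and $\min_{s\le t}G(\theta_s)$ are $O(t^{-1-\kappa})$, and $\|\theta_t-\theta^*\|=O(t^{-\kappa})$.
\item If (R1) holds, and in particular for all but finitely many $\alpha$, there is $q\in(0,1)$ such that
\[
\|\theta_t-\theta^*\|+G(\theta_t)+f(\theta^*)-f(\theta_t)=O(q^t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L$ be a Lipschitz constant of $\nabla f$ on $\D$. The transfer produces a feasible point $x$ with
\[
\langle g,x-\theta_t\rangle=\sum_k\delta_{tk}(g_i-g_k)\ge\|\delta_t\|^2/\eta,\qquad\|x-\theta_t\|^2\le K\|\delta_t\|^2,
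\]
where the second bound uses $\delta_{ti}=0$. So $\eta$ is never halved once $\eta\le1/(KL)$. For all large $t$, therefore, $\eta$ is constant and
\begin{equation}\label{eq:ascent}
f(\theta_{t+1})\ge f(x_t)\ge f(\theta_t)+\|\delta_t\|^2/(2\eta).
\end{equation}
Let $U=\supp x_t$. Every $k\in U$ has $\delta_{tk}=\eta(g_i-g_k)$, so $P_Ug=-P_U\delta_t/\eta$. Also, each product $(\theta_{tk}-\epsilon)\cdot\eta(g_i-g_k)$ is $\delta_{tk}$ times a bounded factor. Hence
\begin{equation}\label{eq:resid}
\|P_U\nabla f(x_t)\|\le C\|\delta_t\|,\qquad G(\theta_t)\le C\|\delta_t\|.
\end{equation}

The values $f(\theta_t)$ increase to a limit $f^*$. Put $h_t=f^*-f(\theta_t)$, so that $h_{t+1}\le f^*-f(x_t)\le h_t$. Applying Lemma~\ref{lem:loj} at $x_t$, then \eqref{eq:resid} and \eqref{eq:ascent}, we obtain for large $t$
\begin{equation}\label{eq:rec}
h_{t+1}^{2\rho}\le C(h_t-h_{t+1}).
\end{equation}
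If $\rho=1/2$, or if $h_t$ reaches zero, then $h_t$ decays geometrically. Otherwise we claim that $h_{t+1}^{1-2\rho}-h_t^{1-2\rho}\ge c$ for large $t$. This is clear when $h_{t+1}\le h_t/2$. In the other case the difference is at least $(2\rho-1)h_t^{-2\rho}(h_t-h_{t+1})$, and \eqref{eq:rec} applies. So $h_t=O(t^{-1/(2\rho-1)})$. In all cases $h_t=O(t^{-1-2\kappa})$ for some $\kappa>0$.

Accepting trial $t$ requires $h_t\ge1/t$. Thus \emph{every} run accepts only finitely many trials, and eventually $\|\theta_{t+1}-\theta_t\|\le\sqrt K\|\delta_t\|$. By \eqref{eq:ascent} and the Cauchy--Schwarz inequality,
\[
\sum_{s=t}^{2t-1}\|\delta_s\|\le C\sqrt{th_t}=O(t^{-\kappa}).
\]
Summing over dyadic blocks shows that $\theta_t$ converges to a point $\theta^*$ with error $O(t^{-\kappa})$. The same display and \eqref{eq:resid} bound the smallest gap. This proves statement 2. Under (R1) we have $\rho=1/2$, so $h_t$ and $\|\delta_t\|\le C\sqrt{h_t}$ decay geometrically. This proves statement 3.

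Let $p_t$ be the conditional probability, given the past, that trial $t$ is accepted. L\'evy's form of the Borel--Cantelli lemma \cite{Durrett} says that, up to a null set, infinitely many trials are accepted exactly when $\sum_tp_t=\infty$. Hence $\sum_tp_t<\infty$ almost surely. We show that this sum diverges on any run for which $\theta^*$ is not a local maximum.

On such a run, $\theta^*$ is in the closure of the semianalytic set $\{\theta\in\D:f(\theta)>f^*\}$. The curve selection lemma \cite{Loj} provides a curve $\zeta$, analytic at $0$, with $\zeta(0)=\theta^*$ and $\zeta(s)$ in this set for small $s>0$. By analyticity, $f(\zeta(s))\ge f^*+cs^m$ for some integer $m$. After rescaling $s$ we may also assume $\|\zeta(s)-\theta^*\|\le s\min_{k\in\supp\theta^*}(\theta^*_k-\epsilon)$. Then $\bar\xi_t=\theta^*+(\zeta(r_t)-\theta^*)/r_t$ lies in $\D$ for large $t$, and
\[
x_t'-\zeta(r_t)=(1-r_t)(x_t-\theta^*)+r_t(\xi_t-\bar\xi_t).
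\]
The first term is $O(t^{-\kappa})=o(r_t^m)$. So for large $t$, any draw with $\|\xi_t-\bar\xi_t\|\le r_t^m$ gives
\[
f(x_t')\ge f^*+cr_t^m/2\ge f(x_t)+1/t .
\]
These draws include the set $\bar\xi_t+(r_t^m/2)(\D-\bar\xi_t)\subseteq\D$. Hence $p_t\ge(r_t^m/2)^{K-1}$, which is not summable. Thus $\theta^*$ is almost surely a local maximum.

A local maximum that is not strict is a limit of other local maxima, all of which are stationary. Lemma~\ref{lem:regular} therefore completes the proof of statement 1.
\end{proof}

By Lemma~\ref{lem:regular}, one transcendental value such as $\alpha=1/(\pi K)$ gives linear convergence for all documents and all rational $\beta,\epsilon$ at once.

One may also fix any $\alpha$ and vary the topics. If $d$ contains some but not all terms, then (R1) holds for almost every $\beta$. Indeed, the columns of $\beta$ used by $d$ then range over a set of full dimension. The derivative of $P_U\nabla f(\theta)$ with respect to column $j$, in a direction $x\perp\theta$, is $d_jP_Ux/\ell_j(\theta)$. This is onto $\T_U$, because $P_U\mathbf{1}=0$ and $\langle\mathbf{1},\theta\rangle\ne0$. By parametric transversality, $0$ is a regular value of $\theta\mapsto P_U\nabla f(\theta)$ on each face for almost every $\beta$, which is (R1).

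\subsection{Comparison with existing inference methods}

Table~\ref{tab:compare} sets Theorem~\ref{thm:main} beside the results of Section~\ref{sec:ope}.

\begin{table}[ht]
\centering\small
\caption{Guarantees for MAP inference on one document. The first column is the statement of \cite{TD}. The other columns are proved in this paper.}\label{tab:compare}
\begin{tabular}{lllll}
\hline
 & OPE, as stated & OPE & Alternating-OPE & Transfer-OPE\\
\hline
Converges for & all $\alpha$ & regular or & regular or & all $\alpha$\\
 & & nonresonant $\alpha$ & nonresonant $\alpha$ & \\
Limit & stationary & stationary & stationary & local maximum\\
Distance, regular $\alpha$ & $O(1/t)$ & $O(\sqrt{\log\log t/t})$ & $O(1/t)$ & $O(q^t)$\\
Iteration cost & $O(Kn_d)$ & $O(Kn_d)$ & $O(Kn_d)$ & $O(Kn_d)$\\
Storage & $O(K)$ & $O(K)$ & $O(K)$ & $O(K)$\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
\item[-] For regular $\alpha$, Transfer-OPE comes within distance $\nu$ of its limit after $O(\log(1/\nu))$ iterations. The statement of \cite{TD} corresponds to $O(1/\nu)$.
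\item[-] No other way of sampling the objective in OPE can match this. Suppose a method moves the fraction $1/t$ of the way to a vertex and converges to a point that is not a vertex. Its steps eventually have length at least $c/t$, so its error is not $o(1/t)$.
\item[-] The topics may be repeated or linearly dependent, and the document may be arbitrarily short.
\end{itemize}

\subsection{Extension to other MAP problems}

The proof of Theorem~\ref{thm:main} never uses the normalization of $\beta$. The theorem therefore covers MAP estimation of the weights of any finite mixture with known components, where $\beta_{kj}$ is the density of component $k$ at observation $j$.

It also extends to asymmetric priors $\alpha_k=1-\lambda c_k$ with fixed $c_k>0$. The weights $-\lambda c_k$ are again positive for $\lambda<0$. The same proof gives linear convergence to a strict local maximum for all but finitely many $\lambda$.

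\section{The exact convergence rate of OPE}\label{sec:ope}

At step $t$, OPE tosses a fair coin to pick either the log likelihood or the log prior $-a\psi$, and lets $F_t$ be twice the average of the picks so far. It then chooses a vertex $e_t=v_{k_t}$ maximizing $\langle\nabla F_t(\theta_t),\cdot\rangle$, with ties broken arbitrarily, and sets
\[
t\,\theta_{t+1}=(t-1)\theta_t+e_t .
\]
Let $S_t$ be the number of likelihood picks minus the number of prior picks. Once $S_t>-t$, the function $F_t$ is a positive multiple of $f_{\lambda_t}$, where
\[
\lambda_t=\Lambda(S_t/t),\qquad\Lambda(s)=a\,\frac{1-s}{1+s}.
\]
So the coin only perturbs the Dirichlet parameter. With $L_t=\sqrt{2t\log\log t}$, the law of the iterated logarithm \cite{Durrett} states that $\limsup_t|S_t|/L_t=1$ almost surely. We define \emph{Alternating-OPE} by picking the two functions in turn, so that $|S_t|\le1$.

\subsection{Convergence and rate}

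We need two deterministic lemmas.

\begin{lemma}\label{lem:conv}
If $S_t=O(t^{2/3})$, then $G(\theta_t)\to0$. If also $f$ has finitely many stationary points, then $\theta_t$ converges to one of them.
\end{lemma}

\begin{proof}
Since $\lambda_t-a=O(t^{-1/3})$, smoothness gives $f(\theta_{t+1})\ge f(\theta_t)+G(\theta_t)/t-Ct^{-4/3}$. Thus $\sum_tG(\theta_t)/t<\infty$. The function $G$ is Lipschitz and $\|\theta_{t+1}-\theta_t\|\le2/t$. So if $G(\theta_t)\ge\nu>0$, then $G(\theta_s)\ge\nu/2$ for $t\le s\le(1+c\nu)t$. These terms add to the series at least a positive amount independent of $t$, so this happens for only finitely many $t$. Hence $G(\theta_t)\to0$ and all limit points are stationary. They form a connected set because the steps tend to zero.
\end{proof}

\begin{lemma}\label{lem:track}
Let $\alpha$ be regular, let $\theta_t$ converge to a stationary point $\theta^*$, and let $0\le p<1/2$. Suppose that a sequence $\mu_t\to a$ satisfies $t|\mu_{t+1}-\mu_t|\to0$ and $t|\lambda_t-\mu_t|=O(t^p)$. Then, with the curve from (R2),
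\[
\|\theta_t-\theta^*(\mu_t)\|=O(t^{2p-1}).
\]
\end{lemma}

\begin{proof}
Put $A=\supp\theta^*$, $M=M_a(\theta^*)$, $H=\nabla^2f(\theta^*)$, $\tau_t=t^p$ and $u_t=e_t-\theta^*$. All times below are large. In particular $k_t\in M$ by continuity.

\emph{Step 1: rescaling.} Define
\[
z_t=(t-1)\big(\theta_t-\theta^*(\mu_t)\big),\qquad y_t=(t-1)\big(\nabla f_{\mu_t}(\theta_t)-\nabla f_{\mu_t}(\theta^*(\mu_t))\big).
\]
Then $z_t\in\T$, $z_t=o(t)$, and $z_{t+1}-z_t=u_t+o(1)$. Also
\begin{equation}\label{eq:count}
z_{tk}=(1-K\epsilon)\,\#\{s<t:k_s=k\}\qquad(k\notin A).
\end{equation}
We have $y_t=H_tz_t$, where $H_t$ is the average of $\nabla^2f_{\mu_t}$ over the segment from $\theta^*(\mu_t)$ to $\theta_t$. Since $H_t\to H$ and $H_{t+1}-H_t=O(1/t)$, it follows that $y_{t+1}-y_t=Hu_t+o(1)$.

By (R2), the entries of $\nabla f_{\mu_t}(\theta^*(\mu_t))$ on $M$ are equal. The choice of $k_t$ thus gives $y_{tk_t}\ge\max_{k\in M}y_{tk}-C\tau_t$. Writing $\gamma_t=\max_{k\in M}y_{tk}-\min_{k\in A}y_{tk}\ge0$, we obtain
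\begin{equation}\label{eq:greedy}
\langle y_t,u_t\rangle=\sum_{k\in A}(\theta^*_k-\epsilon)(y_{tk_t}-y_{tk})\ge c\gamma_t-C\tau_t .
\end{equation}

By (R1), $\T=\T_A\oplus N$ with $N=\{x\in\T:P_AHx=0\}$. Let $n_t$ be the $N$-component of $z_t$, let $w_t\in\T_A$ solve $P_AHw_t=P_Ay_t$, and put $\hat z_t=w_t+n_t$. The relations above give
\[
\hat z_t=z_t+o(\|z_t\|),\qquad\hat z_{t+1}-\hat z_t=u_t+o(1),\qquad\|w_t\|\le C\gamma_t .
\]
The vectors $\hat z_t$ and $z_t$ agree outside $A$. Let $Q(x)=\frac12\langle x,Hx\rangle$, $R_t=\|\hat z_t\|$, and $Q_t=Q(\hat z_t)=Q(w_t)+Q(n_t)$. We must show $R_t=O(\tau_t^2)$. From \eqref{eq:greedy},
\begin{equation}\label{eq:all}
Q_{t+1}-Q_t\ge c\gamma_t-C\tau_t-o(1)R_t .
\end{equation}
If $k_t\in A$, then $u_t$ and $z_{t+1}-z_t$ lie in $\T_A$. In that case $n_t$ does not change, $w_{t+1}-w_t=u_t+o(1)$, and $\langle Hw_t,u_t\rangle=\langle y_t,u_t\rangle$. Hence
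\begin{equation}\label{eq:inside}
Q(n_{t+1})=Q(n_t),\qquad Q(w_{t+1})-Q(w_t)\ge c\|w_t\|-C\tau_t\qquad(k_t\in A).
\end{equation}

\emph{Step 2: a dichotomy.} There are $c_0,C_0>0$ such that
\begin{equation}\label{eq:dich}
R_t\ge C_0\tau_t\quad\Longrightarrow\quad Q_t\le-c_0R_t^2\ \text{ or }\ Q_{t+1}-Q_t\ge c_0R_t .
\end{equation}
By \eqref{eq:all}, it suffices to show that $Q_t\le-cR_t^2$ or $\gamma_t\ge cR_t$ whenever $t$ and $R_t$ are large. If this fails, then along a subsequence $R_t\to\infty$, $\gamma_t/R_t\to0$, and $\hat z_t/R_t$ tends to a unit vector $x\in\T$ with $Q(x)\ge0$. By \eqref{eq:count}, $x_k=0$ outside $M$ and $x_k\ge0$ on $M\setminus A$. Since $y_t/R_t\to Hx$, the entries $(Hx)_k$ equal a common value $\sigma$ on $A$ and are at most $\sigma$ on $M$. Therefore
\[
0\le2Q(x)=\sum_{k\in M\setminus A}x_k\big((Hx)_k-\sigma\big),
\]
and every term must vanish. For $U=A\cup\{k:x_k>0\}\subseteq M$ we get $x\in\T_U$, $P_UHx=0$ and $P_U\nabla f(\theta^*)=0$. This contradicts (R1).

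\emph{Step 3: $Q$ is negative along the trajectory when $R_t$ is large.} Choose $C_1\ge1$ so that $Q_t>C_1\tau_t^2$ forces $R_t\ge C_0\tau_t$. If $Q_t>C_1\tau_t^2$, then \eqref{eq:dich} gives $Q_{t+1}\ge Q_t+c\sqrt{Q_t}$, and hence $\sqrt{Q_{t+1}}\ge\sqrt{Q_t}+c$. Since $\tau_{t+1}-\tau_t\to0$, the inequality $Q_s>C_1\tau_s^2$ then persists for all $s\ge t$, and $\sqrt{Q_s}$ grows linearly. This contradicts $R_s=o(s)$. So $Q_t\le C_1\tau_t^2$ for all large $t$.

We deduce that for some $c_2,C_2>0$,
\begin{equation}\label{eq:neg}
R_t\ge C_2\tau_t\quad\Longrightarrow\quad Q_t\le-c_2R_t^2 .
\end{equation}
Let $B$ bound the increments of $\hat z$, and put $m=\lfloor R_t/(2B)\rfloor\le t$. If $C_2$ is large, then $m\ge R_t/(4B)$, and $R_s\ge R_t/2\ge C_0\tau_s$ for $t\le s\le t+m$. Suppose that the first alternative of \eqref{eq:dich} occurs at one of these times, and take the first such $s$. Then $Q_t\le Q_s\le-c_0R_t^2/4$. If it never occurs, then
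\[
Q_t\le Q_{t+m}-mc_0R_t/2\le4C_1\tau_t^2-c_0R_t^2/(8B).
\]
Both cases give \eqref{eq:neg} for large $C_2$.

\emph{Step 4: $Q$ cannot fall far.} Let $\nu>0$ be small, and fix $t_0$ beyond which all the above holds and the factor $o(1)$ in \eqref{eq:all} is at most $\nu$. Since $\tau_t$ is nondecreasing, it suffices to bound $R_t$ at times when $R_t=\max_{t_0\le s\le t}R_s$ and $R_t\ge C_2\tau_t$. Fix such a $t$, and put
\[
W=C_3\tau_t^2,\qquad\chi(x)=\operatorname{sign}(x)\max\{|x|-W,0\},\qquad V_s=Q(n_s)+\chi(Q(w_s)).
\]
The function $\chi$ is nondecreasing, and $|V_s-Q_s|\le W$. Let $t_0\le s<t$.

If $k_s\in A$, then $V_{s+1}\ge V_s$. Indeed, by \eqref{eq:inside}, either $Q(w_{s+1})\ge Q(w_s)$, or both $\|w_s\|$ and $\|w_{s+1}\|$ are at most $C\tau_t$. In the latter case both values of $\chi$ are zero, provided the constant $C_3$ is large.

If $k_s\notin A$, then \eqref{eq:all} gives $V_{s+1}-V_s\ge-\nu R_t-C\tau_t^2$. By \eqref{eq:count} there are at most $CR_t$ such steps. Summing over $s$ and using \eqref{eq:neg}, we obtain
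\[
c_2R_t^2\le-Q_t\le|Q_{t_0}|+2W+CR_t(\nu R_t+\tau_t^2),
\]
with $C$ independent of $\nu$. Choosing $\nu\le c_2/(2C)$ gives $R_t=O(\tau_t^2)$.
\end{proof}

\begin{theorem}[Exact rate]\label{thm:ope}
Fix any $d,\beta,\epsilon$ and any starting point.
\begin{enumerate}
\item If $\alpha$ is regular or nonresonant, then Alternating-OPE converges to a stationary point, and so does OPE almost surely.
\item Let $\alpha$ be regular, let $\theta^*$ be the limit of OPE, and let $A=\supp\theta^*$. Let $b\in\T_A$ solve $P_A\nabla^2f(\theta^*)b=-2aP_A\nabla\psi(\theta^*)$. Almost surely, for every $\nu>0$,
\[
\theta_t=\theta^*+\frac{S_t}{t}\,b+O(t^{-1+\nu}),\qquad\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\;\|\theta_t-\theta^*\|=\|b\|.
\]
Here $b=0$ only if $\alpha=1$ or all $\theta_k^*$ with $k\in A$ are equal.
\item If $\alpha$ is regular, the distance from Alternating-OPE to its limit is $O(1/t)$. It is not $o(1/t)$ unless the limit is a vertex.
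\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1 follows from Lemmas~\ref{lem:regular} and \ref{lem:conv}. For statement 3, apply Lemma~\ref{lem:track} with $\mu_t=a$ and $p=0$. The lower bound holds because $\|\theta_{t+1}-\theta_t\|=\|e_t-\theta_t\|/t$.

For statement 2, fix a rational $p\in(0,1/2)$. Let $\bar S_t$ interpolate $S_t$ linearly between the times $t_1=1$ and $t_{i+1}=t_i+\lceil t_i^p\rceil$. Then $|S_t-\bar S_t|=O(t^p)$. The slope on block $i$ is an average of at least $i^p$ independent signs. By Hoeffding's inequality its absolute value exceeds $x$ with probability at most $2\exp(-x^2i^p/2)$. These bounds are summable, so the slopes tend to zero almost surely.

Hence $\mu_t=\Lambda(\bar S_t/t)$ satisfies the hypotheses of Lemma~\ref{lem:track}. Since $\Lambda'(0)=-2a$ and $S_t^2/t^2=O(t^{p-1})$, a Taylor expansion of the curve gives
\[
\theta_t=\theta^*(\mu_t)+O(t^{2p-1})=\theta^*-2a\frac{S_t}{t}\,\frac{d\theta^*}{d\lambda}(a)+O(t^{2p-1}).
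\]
Differentiating $P_A\nabla f_\lambda(\theta^*(\lambda))=0$ shows that $-2a\frac{d\theta^*}{d\lambda}(a)=b$. As $p$ is arbitrarily small, the expansion follows. The law of the iterated logarithm then gives the upper limit. Finally, $P_A\nabla\psi(\theta^*)=0$ exactly when $1/\theta_k^*$ is constant on $A$.
\end{proof}

For example, let $K=2$, $\beta$ be the identity matrix, $d=(2,1)$, $\alpha=1/2$ and $\epsilon<1/4$. For $\lambda$ near $1/2$, the Hessian of $f_\lambda$ is negative definite and the only stationary point is $(2-\lambda,1-\lambda)/(3-2\lambda)$. So $\alpha$ is regular, and OPE satisfies
\[
\theta_{t1}=\frac34-\frac{S_t}{4t}+O(t^{-1+\nu}),\qquad f(\theta^*)-f(\theta_t)=\frac{S_t^2}{3t^2}+o(1/t).
\]
Almost surely, neither the distance nor the error in the objective is $O(1/t)$.

\subsection{Divergence at a resonant parameter}

Unlike Transfer-OPE, OPE needs a restriction on $\alpha$ even to converge.

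\begin{proposition}\label{prop:div}
There is an instance with $K=4$ and $\alpha=1/2$ on which the iterates of OPE almost surely do not converge.
\end{proposition}

\begin{proof}
Take $\epsilon=0.18$ and put
\[
l_1=2\theta_1+\theta_2,\quad m_1=2\theta_1-\theta_2,\quad l_2=\theta_3+\theta_4,\quad m_2=\theta_3-\theta_4 .
\]
Two terms have probabilities $l_i/10$ and occur once each. Four terms have probabilities $(\sum_k\theta_k\pm m_i/3)/10$ and occur $D$ times each. A seventh term, absent from $d$, carries the remaining mass of each topic. Since $l_1^2-m_1^2=8\theta_1\theta_2$ and $l_2^2-m_2^2=4\theta_3\theta_4$, on $\D$ we have $f=\text{const}-h$, where
\[
h=D\phi+\frac12\sum_i\log(1-m_i^2/l_i^2),\qquad\phi=-\sum_i\log(1-m_i^2/9).
\]
The zero set of $\phi$ is the segment
\[
\Sigma=\big\{\big(\tfrac s3,\tfrac{2s}3,\tfrac{1-s}2,\tfrac{1-s}2\big):0.54\le s\le0.64\big\}.
\]
On it $\psi=2\log(s(1-s))+\text{const}$, whose derivative does not vanish.

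Let $\theta\in\D$ and $\theta^\circ\in\Sigma$. In the direction $\theta^\circ-\theta$, the derivative of $m_i$ is $-m_i$, so the derivative of $\phi$ is at most $-2\phi$. The ratios $|m_i|/l_i$ are bounded away from $1$ on $\D$. Thus $h-D\phi$ and its derivative in this direction are at most $C\phi$ in absolute value, with $C$ independent of $D$. Fixing an integer $D\ge2C$, we get
\begin{equation}\label{eq:star}
D\phi(\theta)/2\le h(\theta)\le-\langle\nabla h(\theta),\theta^\circ-\theta\rangle\le G(\theta).
\end{equation}

Consider a run obeying the law of the iterated logarithm, and suppose that $\theta_t\to\theta^*$. Then $\theta^*\in\Sigma$ by Lemma~\ref{lem:conv} and \eqref{eq:star}. Choose $\theta^\circ\in\Sigma\setminus\{\theta^*\}$ and put $b_t=\langle\nabla\psi(\theta_t),\theta^\circ-e_t\rangle$. These numbers are bounded. Since $\frac1n\sum_{t\le n}e_t=\theta_{n+1}$, their averages tend to $\bar b=\langle\nabla\psi(\theta^*),\theta^\circ-\theta^*\rangle\ne0$.

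The vertex $e_t$ minimizes $\langle\nabla h(\theta_t)+(\lambda_t-a)\nabla\psi(\theta_t),\cdot\rangle$ over $\D$. Comparing it with $\theta^\circ$, and using \eqref{eq:star} and smoothness, gives
\[
t\,h(\theta_{t+1})\le(t-1)h(\theta_t)+(\lambda_t-a)b_t+C/t .
\]
We have $h\ge0$ and $\lambda_t-a=-S_t/t+O(t^{-1}\log t)$. Summing yields
\begin{equation}\label{eq:upper}
\sum_{t\le n}b_tS_t/t\le C\log^2n .
\end{equation}

Strassen's law \cite{Strassen} implies that almost surely, for each sign $\sigma=\pm1$, there is a sequence $n\to\infty$ along which $\max_{t\le n}|S_t-\sigma tL_n/n|=o(L_n)$. Along it,
\[
\sum_{t\le n}|S_t-\sigma tL_n/n|/t=o(L_n).
\]
Indeed, for each fixed $\nu\in(0,1)$, the terms with $t\le\nu n$ contribute $O(\sqrt\nu L_n)$ by the law of the iterated logarithm, and the others contribute $o(L_n)$. Taking $\sigma=\operatorname{sign}\bar b$, the left side of \eqref{eq:upper} equals $(|\bar b|+o(1))L_n$ along this sequence. This is a contradiction.
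\end{proof}

\section{Conclusion}\label{sec:conclusion}

For arbitrary data, the MAP problem for a topic mixture is nondegenerate at all but finitely many values of the Dirichlet parameter. As a result, a method with the iteration cost of OPE converges linearly to a strict local maximum. At the exceptional values it still converges to a local maximum, though there we prove only polynomial rates. OPE itself is limited by its coin tosses to the rate $\sqrt{\log\log t/t}$, and by its step size to $1/t$ once the coin is removed. We have not bounded the constants in terms of the size of the instance, and we have not tested the new methods on corpora.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16, 2005.
\bibitem{AB} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.}, 116, 2009.
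\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.
\bibitem{BG} D. Bertsekas and R. Gallager. \emph{Data Networks}. Prentice Hall, 2nd edition, 1992.
\bibitem{BNJ} D. Blei, A. Ng, and M. Jordan. Latent Dirichlet allocation. \emph{J. Mach. Learn. Res.}, 3, 2003.
\bibitem{BL} H. Block and S. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26, 1970.
\bibitem{BOPE} X. Bui, H. Vu, O. Nguyen, and K. Than. MAP estimation with Bernoulli randomness, and its application to text analysis and recommender systems. \emph{IEEE Access}, 8, 2020.
\bibitem{DD} D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. arXiv:1912.07146.
\bibitem{Durrett} R. Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, 5th edition, 2019.
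\bibitem{Gallager} R. Gallager. A minimum delay routing algorithm using distributed computation. \emph{IEEE Trans. Commun.}, 25, 1977.
\bibitem{Gelfand} A. Gelfand, Y. Chen, L. van der Maaten, and M. Welling. On herding and the perceptron cycling theorem. \emph{NIPS}, 2010.
\bibitem{Harks} T. Harks. Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.
\bibitem{KKT} L. Kayser, A. Kretschmer, and S. Telen. Logarithmic discriminants of hyperplane arrangements. arXiv:2410.11675.
\bibitem{LJ} S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.
\bibitem{Lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid saddle points. arXiv:1710.07406.
\bibitem{Loj} S. \L{}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES, 1965.
\bibitem{LT} Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. \emph{Ann. Oper. Res.}, 46, 1993.
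\bibitem{SW} F. Solis and R. Wets. Minimization by random search techniques. \emph{Math. Oper. Res.}, 6, 1981.
\bibitem{SR} D. Sontag and D. Roy. Complexity of inference in latent Dirichlet allocation. \emph{NIPS}, 2011.
\bibitem{Strassen} V. Strassen. An invariance principle for the law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete}, 3, 1964.
\bibitem{TD} K. Than and T. Doan. Guaranteed inference in topic models. arXiv:1512.03308, 2015.
\bibitem{V95} A. Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. \emph{Compositio Math.}, 97, 1995.
\bibitem{V11} A. Varchenko. Quantum integrable model of an arrangement of hyperplanes. \emph{SIGMA}, 7, 2011.
\bibitem{GOPE} T. Vu, X. Bui, K. Than, and R. Ichise. A flexible stochastic method for solving the MAP problem in topic models. \emph{Computaci\'on y Sistemas}, 22(4):1317--1327, 2018.
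\end{thebibliography}

\end{document}
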